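# Crossings of Conditional Value at Risk Curves

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we determine how often the sample *conditional value at risk* (CVaR), viewed as a function of its level, crosses the true CVaR or the sample CVaR of a second sample from the same distribution. For continuous, integrable losses that are bounded below, we show that a crossing occurs with probability tending to one if and only if the loss obeys the central limit theorem. For losses with extreme value index $\xi<1/2$, we show that $n$ samples produce asymptotically $\sqrt{1-2\xi}\,\ln(n)/(2\pi)$ crossings, and that the probability of no crossing decays as a power of $n$ that depends only on $\xi$. The exponent is $1/4$ for uniform losses and only $1/12$ for losses with cubic tails. We conclude by proving a conjectured power law for the majorization of random probability vectors, raising the best known exponent from $1/16$ to its true value, which lies between $0.394$ and $0.438$.

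## 1. Introduction

The CVaR of a loss at level $\alpha$ is the average of the worst $\alpha$ fraction of its outcomes (Rockafellar & Uryasev, 2000). Applications rarely single out one value of $\alpha$, so it is natural to plot CVaR against $\alpha$. We call the result a *CVaR curve*. If the curve of one method lies entirely below that of another, then the first method appears safer at every degree of risk aversion.

In practice these curves are estimated from samples. Brown (2007) and Thomas & Learned-Miller (2019) derived concentration inequalities for the estimate. The latter authors shift the empirical *cumulative distribution function* (CDF) until, with high probability, it no longer crosses the true CDF. This orders the two CVaR curves at all levels at once. However, CVaR curves can be ordered even when the CDFs cross many times. This suggests a question that appears not to have been studied: with no shift at all, how often do the CVaR curves cross?

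In this paper we answer this question, both for a sample against the truth and for two samples from one distribution. For continuous CDFs, the corresponding answers do not depend on the distribution. For CVaR curves they are governed by the upper tail, and crossings are far rarer. Two methods with identical loss distributions can therefore easily produce a plot in which one is better at every level. For sufficiently heavy tails, more data does not remove this possibility.

Our results have two limitations. They are asymptotic, and they identify the exponent of the non-crossing probability without its prefactor. Also, this exponent is defined through a Gaussian process. We evaluate it at two values of the tail index and bound it elsewhere.

Section 2 formalizes the problem and Section 3 reviews earlier results. Section 4 states and proves our main theorems. Section 5 discusses their consequences, Section 6 applies them to common distributions, and Section 7 concludes. One proof is deferred to Section 8.

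## 2. Problem

Let $X$ be a loss with finite mean. Write $\bar F(x):=\Pr(X>x)$, $Q(u):=\inf\{x:\bar F(x)\le u\}$, and $x^+:=\max\{x,0\}$. Let $X_1,\dots,X_n$ be independent copies of $X$. For $\alpha\in(0,1]$, the true and sample CVaR are

$$C_\alpha:=\inf_t\Big\{t+\frac1\alpha\mathbf E(X-t)^+\Big\}=\frac1\alpha\int_0^\alpha Q(u)\,du,\qquad \widehat C_\alpha:=\inf_t\Big\{t+\frac1{n\alpha}\sum_{i=1}^n(X_i-t)^+\Big\}.$$

We compare $\widehat C_\alpha$ with a reference curve $R_\alpha$. In the *one-sample problem*, $R_\alpha=C_\alpha$. In the *two-sample problem*, $R_\alpha$ is the sample CVaR of $n$ further independent copies $X_1',\dots,X_n'$. We study

$$p_n:=\Pr\big(\widehat C_\alpha\le R_\alpha\text{ for all }\alpha\in(0,1]\big)$$

and the number of crossings, $K_n$. This is the largest $k$ for which $\widehat C_\alpha-R_\alpha$ takes nonzero values of alternating sign at some levels $\alpha_0<\dots<\alpha_k$ (and is zero if the curves coincide). For continuous $X$, $\Pr(K_n=0)$ equals $p_n$ in the one-sample problem and $2p_n$ in the two-sample problem.

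We say that $X$ *obeys the central limit theorem* (CLT) if $X_1+\dots+X_n$ converges to a standard normal after some centering and scaling. We say that $X$ has *extreme value index* $\xi$ if there is a positive function $a$ such that, for all $v>0$,

$$\lim_{u\to0}\frac{Q(uv)-Q(u)}{a(u)}=\int_v^1w^{-\xi-1}\,dw.\tag{1}$$

This is the usual condition for the sample maximum to have a limit law. We use the following standard consequences (de Haan & Ferreira, 2006, Appendix B.2).

**Property 1.** *If (1) holds, then $a(uv)/a(u)\to v^{-\xi}$. Moreover, for each $\epsilon>0$, the ratio in (1) is at most a constant times $v^{-\xi^+-\epsilon}$ for all $v\le1$ and all sufficiently small $u$.*

We write $x\lesssim y$ if $x$ is at most a constant times $y$. Unless stated otherwise, the constant depends only on the distribution of $X$.

## 3. Earlier Non-Crossing Results

For CDFs the two-sample problem is classical (Gnedenko & Korolyuk, 1951).

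**Theorem 1.** *If $X$ is continuous, then the empirical CDF of $X_1,\dots,X_n$ is everywhere at least that of $X_1',\dots,X_n'$ with probability exactly $1/(n+1)$.*

The closest work on CVaR curves is phrased in terms of majorization. A probability vector $y$ *majorizes* a probability vector $x$ if, for every $k$, the $k$ largest entries of $y$ have at least the sum of the $k$ largest entries of $x$. Equivalently, the sample CVaR curve of $x$ lies below that of $y$.

Let $q_n$ be the probability of this event when $x$ and $y$ are independent and uniform on the probability simplex in $\mathbb R^n$. These vectors are exponential samples divided by their sums. Cunden et al. (2021) proved that $q_n\to0$. From simulations and an analogy with random walks, they predicted a power law with exponent about $0.41$. The best bound that we know of is due to Jain et al. (2024).

**Theorem 2.** $q_n=O\big((n/\ln n)^{-1/16}\big)$.

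We also use two known results about Gaussian processes. The first goes back to McKean (1963) and Sinai (1992). The second was found by Poplavskyi & Schehr (2018); see FitzGerald et al. (2022) for a rigorous proof. Throughout, $W$ is a standard Brownian motion.

**Property 2.** *(a) $\Pr(\int_0^yW(v)\,dv\le1\text{ for all }y\le L)=L^{-1/4+o(1)}$ as $L\to\infty$. (b) A centered stationary Gaussian process with correlation $\operatorname{sech}(s)$ is negative throughout $[0,T]$ with probability $e^{-3T/8+o(T)}$.*

## 4. New Crossing Laws for CVaR

Each theorem in this section holds for both the one-sample and two-sample problems. The first requires no regularity of the tail.

**Theorem 3.** *Suppose that $X$ is bounded below, has finite mean, and has no atom at the upper endpoint of its support. Then $p_n\to0$ if and only if $X$ obeys the CLT. If $X$ also has extreme value index $\xi\in(1/2,1)$, then $\liminf_n p_n>0$.*

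For $\xi<1/2$, define

$$I_\xi(y):=\int_0^yW(v)v^{-\xi-1}\,dv,\qquad \theta(\xi):=-\lim_{T\to\infty}\frac1T\ln\Pr\big(I_\xi(y)\le0\text{ for all }1\le y\le e^T\big).$$

**Theorem 4.** *If $X$ has extreme value index $\xi<1/2$ and a finite absolute moment of some order greater than two, then*

$$p_n=n^{-\theta(\xi)+o(1)}.$$

*The function $\theta$ is well defined, positive, and nonincreasing, and it satisfies*

$$\theta(-1)=\frac14,\qquad\theta\Big(\frac13\Big)=\frac1{12},\qquad\theta(\xi)=(1-2\xi)\,\theta\Big(\frac{-\xi}{1-2\xi}\Big).$$

*Furthermore, $\theta(\xi)\le\frac3{16}\sqrt{1-2\xi}$ for all $\xi<1/2$, and $\theta(\xi)\ge\frac1{4\sqrt3}\sqrt{1-2\xi}$ for $-1\le\xi\le1/3$.*

**Theorem 5.** *Under the conditions of Theorem 4,*

$$\mathbf E\left|\frac{K_n}{\ln n}-\frac{\sqrt{1-2\xi}}{2\pi}\right|\to0.$$

All three proofs begin by replacing the CVaR curves with a sum of independent terms. Write $X_i=Q(U_i)$ and $X_i'=Q(U_i')$ with independent uniform variables on $(0,1)$. Let $N(u)$ and $N'(u)$ count the $U_i$ and $U_i'$ that are less than $u$. In the one-sample problem, let

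$$S(u):=N(u)-nu,\qquad D(t):=\sum_i(X_i-t)^+-n\mathbf E(X-t)^+.$$

In the two-sample problem, replace the subtracted terms with $N'(u)$ and $\sum_i(X_i'-t)^+$. Since $X_i>x$ exactly when $U_i<\bar F(x)$, in both cases

$$D(t)=\int_t^\infty S(\bar F(x))\,dx.\tag{2}$$

The first claim of the next lemma is a well-known duality (Ogryczak & Ruszczyński, 2002).

**Lemma 1.** *We have $\widehat C_\alpha\le R_\alpha$ for all $\alpha$ if and only if $D(t)\le0$ for all $t$. Moreover, $K_n$ is the number of sign changes of $D$.*

*Proof.* For two integrable random variables $Y_1,Y_2$, let $\Phi_i(t):=\mathbf E(Y_i-t)^+$ and $G_i(\alpha):=\alpha\,\mathrm{CVaR}_\alpha(Y_i)$, with $G_i(0)=0$. The $G_i$ are continuous on $[0,1]$, and

$$G_i(\alpha)=\min_t\{\alpha t+\Phi_i(t)\}\quad(0<\alpha<1),\qquad\Phi_i(t)=\max_{0\le\alpha\le1}\{G_i(\alpha)-\alpha t\}.$$

Let $t(\alpha)$ minimize $\alpha t+\min\{\Phi_1(t),\Phi_2(t)\}$. Any such choice is nonincreasing in $\alpha$. If $G_1(\alpha)>G_2(\alpha)$, then $\Phi_1$ cannot attain this minimum, so $\Phi_1(t(\alpha))>\Phi_2(t(\alpha))$. The same holds with the indices exchanged. Thus every sequence of strict signs of $G_1-G_2$ appears in $\Phi_1-\Phi_2$ in reverse order. The converse follows in the same way, using a maximizer of $\max\{G_1(\alpha),G_2(\alpha)\}-\alpha t$. □

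### 4.1. Proof of Theorem 3

After a translation we may assume that $X\ge0$. Let

$$V(x):=\mathbf E\big[\min\{X,x\}^2\big],\qquad\rho(x):=x^2\bar F(x)/V(x)\in[0,1].$$

The classical criterion for attraction to the normal law says that $X$ obeys the CLT if and only if $\rho(x)\to0$ as $x\to\infty$ (Feller, 1971, Section XVII.5). We consider three cases.

**Finite variance.** Fix $s$, and let $m_s:=\mathbf E(X-s)^+$. By the Cauchy–Schwarz inequality,

$$\big|\mathrm{Cov}\big((X-s)^+,(X-t)^+\big)\big|\le\big\|((X-s)^+-m_s)\mathbf 1_{\{X>t\}}\big\|_2\,\|(X-t)^+\|_2,$$

and $\mathrm{Var}((X-t)^+)\ge(1-\bar F(t))\|(X-t)^+\|_2^2$. As $t$ increases to the upper endpoint, $\bar F(t)\to0$, so the correlation tends to zero. We can therefore choose $t_1<\dots<t_k$ such that the variables $(X-t_j)^+$ are nondegenerate and have arbitrarily small correlations. The multivariate CLT for $(D(t_j))_{j\le k}$ gives $\limsup p_n\le2^{-k}$ for every $k$.

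**Infinite variance and $\rho\to0$.** Since $d\ln V/d\ln x=2\rho$, we have $V(y)\le V(t)\sqrt{y/t}$ for large $t$ and $y\ge t$. Hence

$$\mathbf E(X-t)^+=\int_t^\infty\rho(y)V(y)y^{-2}\,dy=o(V(t)/t).\tag{3}$$

Choose $x_n\to\infty$ with $nV(x_n)=x_n^2$, and let $f_t:=(\min\{X,x_n\}-t)^+$. By continuity there are $t_1<\dots<t_k$ in $[0,x_n]$, depending on $n$, with $\mathbf Ef_{t_j}^2=2^{-j}V(x_n)$.

For $s\le t$ we have $f_sf_t=f_t^2+(t-s)f_t$. Since $V(x_n)\to\infty$, (3) gives $\sup_{t\le x_n}t\,\mathbf Ef_t=o(V(x_n))$. The means $\mathbf Ef_t$ are bounded, so

$$n\,\mathrm{Cov}(f_{t_i},f_{t_j})/x_n^2\to2^{-\max\{i,j\}}.$$

Lindeberg's condition holds because $f_t\le x_n$ and $n\bar F(\epsilon x_n)\le\rho(\epsilon x_n)/\epsilon^2\to0$ for $0<\epsilon<1$. By (3), truncating at $x_n$ changes $D(t_j)$ by $o(x_n)$ in $L^1$. Thus $(D(t_j)/x_n)_{j\le k}$ converges in law to a positive multiple of $(W(2^{-j}))_{j\le k}$. By Blumenthal's zero-one law, the probability that this vector is nonpositive tends to zero as $k\to\infty$. So $p_n\to0$.

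**$\rho$ does not tend to zero.** Take $x\ge2\mathbf EX$ and $u$ with $\bar F(x)\le u\le\Pr(X\ge x)$. We claim that

$$nu\rho(x)\ge2^{14}\quad\Longrightarrow\quad p_n\ge\tfrac12(1-u)^n.\tag{4}$$

The law of $X$ is a mixture, with weights $1-u$ and $u$, of a variable $X^\circ\le x$ and a variable that is at least $x$. Generate $X_i$ from a copy $X_i^\circ$ and an independent Bernoulli$(u)$ variable $B_i$, so that $X_i=X_i^\circ$ if $B_i=0$ and $X_i\ge x$ otherwise. Generate $X_i'$ in the same way. Notice that $\mathbf EX^\circ\le x/2$ and $\mathbf E(X^\circ)^2\le V(x)\le x^2u/\rho(x)$.

For $0\le t<x$, let $\psi_t(y):=(y-t)^+/(x-t)$. On $[0,x]$, this is $y/x$ times a nondecreasing function with values in $[0,1]$. It is therefore a mixture of the functions $(y/x)\mathbf 1_{\{y>s\}}$. Symmetrization, followed by Doob's inequality along the sorted sample, shows that

$$Z:=\sup_t\Big|\sum_i\big(\psi_t(X_i^\circ)-\mathbf E\psi_t(X^\circ)\big)\Big|\quad\text{satisfies}\quad\mathbf EZ\le4\sqrt{nu/\rho(x)}.$$

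Define $Z'$ likewise from the second sample, and let $L:=\sum_iB_i'(1-X_i'^\circ/x)$. Then $\mathbf EL\ge nu/2$ and $\mathrm{Var}(L)\le nu$. Since $\psi_t(y)\le y/x$ on $[0,x]$,

$$\psi_t(X_i')\ge\psi_t(X_i'^\circ)+B_i'(1-X_i'^\circ/x).$$

So, if every $B_i$ is zero, then $D(t)\le(x-t)(Z+Z'-L)$ for $0\le t<x$. In the one-sample problem, taking expectations in the last display gives the same bound with $Z'=0$ and with $\mathbf EL$ in place of $L$. On the same event, $D(t)\le0$ for $t\ge x$, and $D(t)=D(0)$ for $t<0$.

When $nu\rho(x)\ge2^{14}$, the Markov and Chebyshev inequalities give $Z+Z'\le nu/4\le L$ with probability at least $1/2$. This event is independent of the $B_i$, which proves (4).

If $\rho(x_k)\ge r>0$ along a sequence $x_k\to\infty$, apply (4) with $u=\bar F(x_k)$ and $n=\lceil2^{14}/(ru)\rceil$. This gives $\limsup p_n>0$. Finally, if $\xi\in(1/2,1)$, then $\bar F$ is regularly varying with index $-1/\xi$, and Karamata's theorem gives $\rho(x)\to1-1/(2\xi)>0$. For any positive $r$ below this limit, (4) applies to every large $n$ with $u=2^{14}/(rn)$ and $x=Q(u)$. □

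### 4.2. Proof of Theorem 4

Let $\beta:=1/2-\xi$, and define

$$O(s):=e^{-s/2}W(e^s),\qquad Y(s):=e^{-\beta s}I_\xi(e^s).$$

Then $O$ is an Ornstein–Uhlenbeck process and $Y'=-\beta Y+O$. The pair $(O,Y)$ is a stationary Gaussian Markov process. The spectral density of $Y$ is proportional to $1/((\omega^2+1/4)(\omega^2+\beta^2))$. Its correlation function is therefore $r_{1/2,\beta}$, where for $s\ge0$

$$r_{\lambda,\mu}(s):=\frac{\mu e^{-\lambda s}-\lambda e^{-\mu s}}{\mu-\lambda}=\Pr\Big(\frac{E_1}\lambda+\frac{E_2}\mu>s\Big).\tag{5}$$

Here $E_1,E_2$ are independent standard exponentials, and the second expression also covers $\lambda=\mu$. The maximum of $Y$ over a compact interval has no atom (Ylvisaker, 1968), so the inequality in the definition of $\theta$ may be taken to be strict.

**Lemma 2.** *The function $\theta$ has the properties listed in Theorem 4, and $\theta(\xi)\le\min\{1/2,\beta\}$.*

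*Proof.* Slepian's inequality says that increasing the correlations of a centered Gaussian process increases its probability of staying negative (Slepian, 1962). For the correlation $r_{\lambda,\mu}\ge0$, this probability is therefore supermultiplicative in the length of the interval. So it has an exponential decay rate $\Theta(\lambda,\mu)$, and $\theta(\xi)=\Theta(1/2,\beta)$.

By (5), $\Theta$ is symmetric, homogeneous of degree one, and nondecreasing in each argument. This gives the monotonicity of $\theta$ and the identity relating $\xi$ to $-\xi/(1-2\xi)$. Also, $r_{\lambda,\mu}(s)\ge e^{-\lambda s}$, and the Ornstein–Uhlenbeck process with correlation $e^{-\lambda s}$ has decay rate $\lambda$. Hence $\Theta\le\min\{\lambda,\mu\}$.

Next, $I_{-1}$ is integrated Brownian motion. The events $\{I_{-1}\le1\text{ on }[0,L]\}$ and $\{I_{-1}\le0\text{ on }[1,L]\}$ have comparable probabilities. One direction follows from Slepian's inequality applied to $[0,1]$ and $[1,L]$. The other follows from the Markov property on the event $\{W(1)\le0,\ I_{-1}(1)\le-1\}$. Property 2(a) now gives $\Theta(1/2,3/2)=1/4$. Consequently $\Theta(1/2,1/6)=1/12$, and $\Theta>0$ everywhere.

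For the bounds, normalize so that $\lambda\mu=1$, and let $\gamma:=\lambda+\mu\ge2$. The correlation, $r_\gamma$, is nonincreasing and solves $r''+\gamma r'+r=0$ with $r(0)=1$ and $r'(0)=0$. If $\gamma_2>\gamma_1$, then $d:=r_{\gamma_2}-r_{\gamma_1}$ satisfies

$$d''+\gamma_2d'+d=-(\gamma_2-\gamma_1)r_{\gamma_1}'\ge0$$

with zero initial data. The Green's function of this equation is nonnegative, so $d\ge0$. Thus $\Theta(\lambda,\mu)/\sqrt{\lambda\mu}$ is nonincreasing as $\mu/\lambda$ moves away from one.

At $\mu/\lambda=3$ this ratio equals $1/(2\sqrt3)$. At $\mu=\lambda$ it is at most $3/8$ by Property 2(b), because $r_{1,1}(s)=(1+s)e^{-s}\ge\operatorname{sech}s$ is equivalent to $s\ge\tanh s$. Substituting $\mu/\lambda=1-2\xi$ and $\sqrt{\lambda\mu}=\sqrt{1-2\xi}/2$ gives both bounds. □

We next connect $D$ to $I_\xi$. Let $\sigma(u):=\sqrt{nu}$ in the one-sample problem and $\sigma(u):=\sqrt{2nu}$ in the two-sample problem. We also use the *Poisson model*, in which the $U_i$ and $U_i'$ are the points of independent Poisson processes of rate $n$ on $(0,1)$. In either model, (2) and Doob's inequality give, for $u<u'\le1/2$,

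$$\mathrm{TV}\big(D;[Q(u'),Q(u)]\big)\le(Q(u)-Q(u'))\sup_{[u,u']}|S|,\qquad\mathbf E\sup_{[u,u']}|S-S(u)|^2\lesssim n(u'-u),\tag{6}$$

where TV denotes total variation. The following limit is of a standard type; see Li & Polak (2024) for a related result on the tail of the sample CVaR curve.

**Lemma 3.** *Suppose that (1) holds with $\xi<1/2$, fix $T>0$, and let $u\to0$ and $nu\to\infty$. In either model, the finite-dimensional distributions of*

$$y\mapsto\Big(\frac{S(uy)}{\sigma(u)},\frac{D(Q(uy))}{a(u)\sigma(u)}\Big),\qquad1\le y\le e^T,$$

*converge to those of $(W(y),I_\xi(y))$, with bounded second moments. Jointly, the maximum of $D/(a(u)\sigma(u))$ over $[Q(ue^T),Q(u)]$ converges to the maximum of $I_\xi$ over $[1,e^T]$.*

*Proof.* The second coordinate is a centered sum of the values $g_{u,y}(U_i/u)/\sigma(u)$, or a difference of two such sums, where

$$g_{u,y}(v):=(Q(uv)-Q(uy))^+/a(u).$$

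This function vanishes for $v\ge y$. For $v<y$ it converges to $g_y(v):=\int_v^yw^{-\xi-1}dw$. By Property 1 it is dominated by a fixed square-integrable function. This gives Lindeberg's condition and convergence of the covariances to those of $\int_0^yg_y\,dW=I_\xi(y)$. The first coordinate is treated jointly, using the function $\mathbf 1_{\{v<y\}}$.

By (1) and (6), restricting the maximum to a grid of mesh $h$ in $y$ changes it by $O(h)+o(1)$ in expectation. Letting $h\to0$ proves the last claim. □

The upper bound on $p_n$ requires combining about $\ln n$ dependent blocks. Dembo & Mukherjee (2015) treat problems of this kind for Gaussian processes. Our summands may have few moments, so we instead prove a contraction that needs only two.

**Lemma 4.** *Suppose that (1) holds with $\xi<1/2$. In the Poisson model, for each fixed $u_0\in(0,1)$,*

$$\Pr\big(D(t)\le0\text{ for all }t\ge Q(u_0)\big)\le n^{-\theta(\xi)+o(1)}.$$

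*Proof.* Fix $0<\theta_1<\theta_2<\theta(\xi)$. Constants in the Gaussian estimates below may depend on $\theta_2$, but not on $T\ge1$ or on the starting point $z$.

Started from $z\in\mathbb R^2$, the process $Z:=(O,Y)$ has the form $Z(s)=A_sz+\zeta_s$. Here $\|A_s\|\lesssim e^{-\theta_2s}$, because $\theta_2<\min\{1/2,\beta\}$. The vector $\zeta_s$ is centered Gaussian. Its covariance is nonsingular for $s>0$ and increases to that of the stationary law $\pi$.

At time $s_0:=1+\ln(1+|z|)/\theta_2$, the mean of $Z$ is bounded uniformly in $z$. So the density of $Z(s_0)$ with respect to $\pi$ is at most $e^{O(1+|y|)}$ at the point $y$, and it is bounded in every $L^q(\pi)$. The Markov property and Hölder's inequality, with $q$ large, give

$$\Pr\nolimits_z(Y\le0\text{ on }[0,T])\lesssim e^{-\theta_2(T-s_0)}\lesssim(1+|z|)e^{-\theta_2T}.$$

This also holds trivially when $s_0>T$. Splitting according to whether $|\zeta_T|\le T$, we obtain

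$$\mathbf E_z\big[(1+|Z(T)|)\mathbf 1_{\{Y\le0\text{ on }[0,T]\}}\big]\lesssim Te^{-\theta_2T}(1+|z|).\tag{7}$$

Fix $T$ so large that the left side of (7) is at most $\frac12e^{-\theta_1T}(1+|z|)$ and $\|A_T\|\le\frac12e^{-\theta_1T}$.

Now define

$$z(u):=\Big(\frac{S(u)}{\sigma(u)},\frac{D(Q(u))}{a(u)\sigma(u)}\Big),\qquad\mathcal E(u):=\{D\le0\text{ on }[Q(ue^T),Q(u)]\}.$$

For $t\le Q(u)$,

$$D(t)=D(Q(u))+(Q(u)-t)S(u)+\widetilde D(t),\tag{8}$$

where $\widetilde D$ is the centered contribution of the points in $[u,1)$. These points are independent of those in $(0,u)$. Hence $\mathcal E(u)$ and $z(ue^T)$ depend on the points in $(0,u)$ only through $z(u)$.

We claim that there are $M$ and $u_*>0$ such that, for $M/n\le u\le u_*$ and all $z$,

$$\mathbf E\big[(1+|z(ue^T)|)\mathbf 1_{\mathcal E(u)}\,\big|\,z(u)=z\big]\le e^{-\theta_1T}(1+|z|).\tag{9}$$

Otherwise (9) fails along a sequence with $u\to0$ and $nu\to\infty$, on which either $|z|\to\infty$ or $z$ converges. By (8) and Property 1, $z(ue^T)=(A_T+o(1))z+\zeta$, where $\zeta$ has bounded second moment.

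If $|z|\to\infty$, the bound on $\|A_T\|$ gives a contradiction. If $z$ converges, apply the proof of Lemma 3 to $\widetilde D$, restricting all functions to $v\ge1$. By (8), the normalized block maximum and $z(ue^T)$ converge jointly to their Gaussian counterparts started from the limit of $z$. The condition defining $\mathcal E(u)$ is closed, and $|z(ue^T)|$ is uniformly integrable. So the limit superior of the left side of (9) is at most the left side of (7), which is again a contradiction.

Decrease $u_*$ so that $u_*e^T\le u_0$, and iterate (9) over $u=(M/n)e^{jT}\le u_*$. There are $T^{-1}\ln n+O(1)$ steps, and $\mathbf E|z(M/n)|$ is bounded by Property 1. The probability in the lemma is therefore $O(n^{-\theta_1})$. □

We now return to samples of size $n$. The event $\{D\le0\text{ on }[Q(1/2),\infty)\}$ depends only on the points in $(0,1/2)$. For each sample, their law has density

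$$\frac{\Pr(\mathrm{Poisson}(n/2)=n-k)}{\Pr(\mathrm{Poisson}(n)=n)}\lesssim1$$

relative to the Poisson model, where $k$ is the number of these points. Lemma 4 thus gives $p_n\le n^{-\theta(\xi)+o(1)}$.

For the lower bound we use Harris's inequality: events that are increasing in the same independent variables are positively correlated (Harris, 1960). Every event below is increasing in the $U_i$ and the $-U_i'$.

Fix $T$ and let $\pi_T:=\Pr(Y<0\text{ on }[0,T])$. By Lemma 3, there are $M$ and $u_*$ such that $\Pr(\mathcal E(u))\ge\pi_T/2$ for $M/n\le u\le u_*$. The interval $[Q(u_*),Q(M/n)]$ is covered by $T^{-1}\ln n+O(1)$ such blocks. Above this interval, $D\le0$ whenever $N(M/n)=0$, which has probability tending to $e^{-M}$. Below it, (2) gives

$$D(t)\le D(Q(u_*))+\int_{\mathbb R}S(\bar F(x))^+\,dx.$$

The moment assumption implies that

$$\mathbf E\int_{\mathbb R}|S(\bar F(x))|\,dx\le\sqrt{2n}\int_{\mathbb R}\sqrt{\bar F(1-\bar F)}\,dx\lesssim\sqrt n.\tag{10}$$

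So, for some fixed $L$, the integral of $S(\bar F)^+$ is at most $L\sqrt n$ with probability at least $1/2$. By the CLT, $D(Q(u_*))\le-L\sqrt n$ with probability bounded away from zero. Multiplying all of these probabilities gives

$$\liminf_n\frac{\ln p_n}{\ln n}\ge\frac{\ln(\pi_T/2)}T.$$

The right side tends to $-\theta(\xi)$ as $T\to\infty$. □

### 4.3. Proof of Theorem 5

The constant in Theorem 5 is the rate of zeros of $Y$ given by the formula of Rice (1945). The main task is to exclude additional crossings at scales that Lemma 3 does not see. We do this by conditioning on everything except the sizes of the largest observations, which then only shift $D$ vertically.

Let $\mathcal G_u$ be generated by the variables $\max\{U_i,u\}$ and by the second sample, if there is one. Let $H_u:=\sum_i(X_i-Q(u))^+$. Then $D-H_u$ on $(-\infty,Q(u)]$ and $S$ on $[u,1]$ are $\mathcal G_u$-measurable.

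**Lemma 5.** *(a) The number of sign changes of $S$ on $(0,u]$ is at most $2N(u)+1$, and its expectation is $\lesssim1+\sqrt{nu}$.*

*(b) For each $\eta\in(0,1)$ there are $u_\eta>0$ and $m_\eta$ such that, if $u\le u_\eta$ and $N(u)\ge m_\eta$, then every interval $J$ satisfies*

$$\Pr(H_u\in J\mid\mathcal G_u)\lesssim\frac{|J|/a(u)+\eta}{\sqrt{N(u)}}.$$

*The implied constant does not depend on $\eta$.*

*Proof.* (a) The function $S$ increases only at the $U_i$, which gives the first bound. Each change from positive to negative passes through a zero at which $N=j$, for a different $j\in\{1,\dots,n-1\}$ each time.

In the one-sample problem this requires $N(j/n)=j$ and $j\le nu$. In the two-sample problem it requires the $2j$ smallest pooled points to split equally between the samples, and $2j\le N(u)+N'(u)$. The labels of the pooled points are independent of their positions. In both cases, Stirling's formula bounds the probability of the tie by a constant times $\min\{j,n-j\}^{-1/2}$. Summing over $j$, and using Jensen's inequality in the second case, proves (a).

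(b) Given $\mathcal G_u$, the variable $H_u/a(u)$ is a sum of $m=N(u)$ independent copies of $(Q(uU)-Q(u))/a(u)$, with $U$ uniform. Let $\phi_u$ be the characteristic function of one copy. By (1), this copy converges in law to a variable with a density. If $\Delta$ is the difference of two copies, then for $|s|\le1$ and small $u$,

$$1-|\phi_u(s)|^2\ge\tfrac13s^2\,\mathbf E\big[\Delta^2\mathbf 1_{\{|\Delta|\le1\}}\big]\ge cs^2.$$

Characteristic functions converge locally uniformly, and the limiting one has modulus bounded away from one on $|s|\ge1$. So $|\phi_u(s)|\le1-c$ for $1\le|s|\le1/\eta$ and $u\le u_\eta$, with $c>0$ independent of $\eta$.

By the inequality of Esseen (1966), the probability that the sum lies in a given interval of length $\eta$ is

$$\lesssim\eta\int_{-1/\eta}^{1/\eta}|\phi_u(s)|^m\,ds\lesssim\frac\eta{\sqrt m}+(1-c)^m.$$

The first term dominates for $m\ge m_\eta$. Covering $J/a(u)$ with intervals of length $\eta$ proves (b). □

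For an interval $J$, let $K(J)$ be the number of connected components of the zero set of $D$ in $J$. By (2), the sign changes of $S\circ\bar F$ divide $J$ into $P(J)$ pieces on which $D$ is monotone. Each piece contains at most one component.

If $J\subseteq(-\infty,Q(u)]$, then a piece contains a zero only when $-H_u$ lies in the range of $D-H_u$ over that piece. Summing Lemma 5(b) over the pieces gives, under the conditions of that lemma,

$$\mathbf E[K(J)\mid\mathcal G_u]\lesssim\frac{\mathrm{TV}(D;J)/a(u)+\eta P(J)}{\sqrt{N(u)}}.\tag{11}$$

Fix $h\in(0,1)$ and set $\eta:=h^{3/2}$. Choose $M$ large and $u_*$ small, depending on $h$. Let $u_j:=(M/n)e^{jh}$ and $t_j:=Q(u_j)$. Let $\ell$ be the first index with $u_\ell\ge u_*$, so that $\ell=h^{-1}\ln n+O(1)$.

Call the cell $J_j:=[t_{j+1},t_j]$ *bad* if $S$ changes sign on $[u_j,u_{j+1}]$. On all other cells $D$ is monotone. By Lemma 1,

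$$\sum_{j<\ell}\mathbf 1_{\{D(t_j)D(t_{j+1})<0\}}\le K_n\le\sum_{j<\ell}\mathbf 1_{\{D(t_j)D(t_{j+1})\le0\}}+\sum_{j\text{ bad}}K(J_j)+K([t_0,\infty))+K((-\infty,Q(u_*)]).\tag{12}$$

**The unbounded intervals.** Lemma 5(a) bounds the expectation of $K([t_0,\infty))$ independently of $n$. The same holds for the last term of (12). To see this, use (11) at $u_*$, together with (10) and Lemma 5(a), on the event $N(u_*)\ge nu_*/2$. The complement is exponentially unlikely, and there are always at most $2n+2$ pieces.

**The bad cells.** Whether $J_j$ is bad is determined by $\mathcal G_{u_j}$. On a bad cell, $|S|$ is at most its oscillation over $[u_j,u_{j+1}]$. Also, $t_j-t_{j+1}\lesssim h\,a(u_j)$ by (1). Hence (6) gives

$$\mathbf E\big[\mathrm{TV}(D;J_j)\mathbf 1_{\{j\text{ bad}\}}\big]\lesssim h^{3/2}a(u_j)\sqrt{nu_j}.$$

Apply (11) when $N(u_j)\ge nu_j/2$. The complement has probability at most $e^{-nu_j/8}$, and there we use Lemma 5(a) and the Cauchy–Schwarz inequality. This yields

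$$\mathbf E\big[K(J_j)\mathbf 1_{\{j\text{ bad}\}}\big]\lesssim h^{3/2}+\eta+nu_je^{-nu_j/16}\lesssim h^{3/2}$$

when $M$ is large. The bad cells therefore contribute $\lesssim\sqrt h\ln n$ in expectation, for large $n$.

**The grid.** All but $o(\ell)$ indices satisfy $(\ln n)/n\le u_j\le1/\ln n$. By Lemma 3, uniformly over these indices, both indicators in (12) have mean tending to

$$c_h:=\frac1\pi\arccos r_{1/2,\beta}(h).$$

For $u'<u$, the covariance of the normalized values of $D$ at $Q(u')$ and $Q(u)$ is nonnegative. By the Cauchy–Schwarz inequality it is at most

$$\|g_{u',1}\|_2\Big(\int_0^{u'/u}g_{u,1}(v)^2\,dv\Big)^{1/2},$$

which tends to zero with $u'/u$ by Property 1. The Lindeberg CLT then shows that the indicators for two such indices are asymptotically independent, uniformly over $|i-j|\ge\sqrt\ell$. So both sums of indicators in (12), divided by $\ell$, converge to $c_h$ in $L^2$.

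Combining the three estimates gives

$$\limsup_n\mathbf E\Big|\frac{K_n}{\ln n}-\frac{c_h}h\Big|\lesssim\sqrt h.$$

By (5), $1-r_{1/2,\beta}(h)\sim\beta h^2/4$ as $h\to0$. Thus $c_h/h\to\sqrt{\beta/2}/\pi=\sqrt{1-2\xi}/(2\pi)$. □

## 5. Discussion

The proofs explain why CVaR curves cross so rarely. The difference between two CDFs behaves like a random walk, while by (2) the comparison of CVaR curves is governed by an integral of that walk. This integral is smooth on the scale of $\ln\alpha$. The range $1/n\le\alpha\le1$ thus contains only of order $\ln n$ nearly independent comparisons. When the CLT fails, a bounded number of extreme observations can decide all of them at once.

This matters for empirical comparisons. Suppose that we declare one of two methods safer whenever its sample CVaR curve lies entirely below the other's. If the two have the same continuous loss distribution, we make a false declaration with probability $2p_n$. The same rule applied to CDFs errs with probability $2/(n+1)$, so doubling the data roughly halves its error. At the rate $n^{-1/12}$, halving the error takes $4096$ times as much data.

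Under the conditions of Theorem 3, the error vanishes exactly when the CLT holds. This is also the condition under which Student's statistic is asymptotically standard normal (Giné et al., 1997). The assumption about atoms cannot be dropped, since $p_n\to1/2$ for Bernoulli losses.

In the one-sample problem, $p_n$ has a second meaning. Setting the width of the CDF band to zero in the lower bound of Thomas & Learned-Miller (2019) leaves exactly $\widehat C_\alpha$. So $p_n$ is the coverage, over all levels simultaneously, that remains without their correction.

Our methods also give the power law predicted by Cunden et al. (2021). Normalizing a sample fixes its CVaR at $\alpha=1$, so both ends of the exponential distribution contribute. The upper end has index $0$, and the lower end behaves like a uniform distribution.

**Theorem 6.** *The majorization probability satisfies $q_n=n^{-1/4-\theta(0)+o(1)}$, where*

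$$0.394<\frac14+\frac1{4\sqrt3}\le\frac14+\theta(0)\le\frac7{16}.$$

*Proof.* See Section 8. □

## 6. Comparisons Across Distributions

Table 1 applies Theorems 4 and 5 to common losses, including the beta and log-normal families used in the experiments of Thomas & Learned-Miller (2019). The entries come from the theorems; we ran no simulations.

| Loss | $\xi$ | Limit of $K_n/\ln n$ | Exponent of $p_n$ |
|---|---|---|---|
| Uniform | $-1$ | $0.276$ | $1/4$ |
| Beta with second parameter $2$ | $-1/2$ | $0.225$ | in $[0.204,0.250]$ |
| Normal, exponential, log-normal | $0$ | $0.159$ | in $[0.144,0.188]$ |
| Pareto or Student, tail exponent $4$ | $1/4$ | $0.113$ | in $[0.102,0.125]$ |
| Pareto or Student, tail exponent $3$ | $1/3$ | $0.092$ | $1/12$ |

*Table 1.* Crossing rates and non-crossing exponents.

Theorem 3 covers heavier Pareto tails. With tail exponent $2$, the variance is infinite but $p_n$ still tends to zero. With tail exponent in $(1,2)$, $p_n$ stays bounded away from zero.

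The simulations of Cunden et al. (2021) provide an independent check. Their estimate of $0.41$ lies inside the interval in Theorem 6, and suggests that $\theta(0)$ is about $0.16$.

## 7. Conclusion and Future Work

We have characterized when sample CVaR curves cross with probability tending to one, counted their crossings, and identified the exponent of the probability that they do not cross. Natural next steps are to find the rate at the critical index $\xi=1/2$ and the limiting non-crossing probability for $\xi>1/2$. It would also be useful to have finite-sample bounds on $p_n$ with explicit constants, which could be reported alongside a plot of two curves.

## 8. Proof of Theorem 6

The numerical bounds follow from Theorem 4 at $\xi=0$. It remains to identify the exponent.

**Upper bound.** The points $nx_1,\dots,nx_n$ are distributed as a Poisson process with intensity $ne^{-t}\,dt$ on $(0,\infty)$, conditioned to have $n$ points with sum $n$. Call the points in $[1,2]$ *inner* and the others *outer*. Writing $x$ as a normalized exponential sample and applying Chebyshev's inequality to its sum shows that the probability of having no inner point is $O(1/n)$.

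For the unconditioned process and $m\ge1$, let $f(m,s)$ be the probability of $m$ inner points times the conditional density of their sum at $s$. By the local limit theorem, this density is $\lesssim m^{-1/2}$. The inner count is Poisson with mean proportional to $n$, so $f(m,s)\lesssim1/n$ uniformly. The corresponding quantity for the whole process, at count $n$ and sum $n$, is

$$f_*:=\frac{e^{-n}n^n}{n!}\cdot\frac{e^{-n}n^{n-1}}{(n-1)!}\sim\frac1{2\pi n}.$$

On the event that an inner point exists, an outer configuration with $k$ points and sum $s$ has density $f(n-k,n-s)/f_*\lesssim1$ relative to the unconditioned process. The same applies to $y$.

If $y$ majorizes $x$, then $\sum_i\varphi(nx_i)\le\sum_i\varphi(ny_i)$ for every convex $\varphi$. Apply this with $\varphi(w)=(w-t)^+$ for all $t\ge2$, and with $\varphi(w)=(t-w)^+$ for all $t\le1$. The two resulting events depend on disjoint sets of outer points, so they are independent for the unconditioned processes.

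The first is the two-sample event of Lemma 4 for an exponential loss, which has index $0$. The second is that event for a negated exponential loss, which has index $-1$. Therefore

$$q_n\le n^{-\theta(0)-\theta(-1)+o(1)}+O(1/n)=n^{-\theta(0)-1/4+o(1)}.$$

**Lower bound.** We first find coordinates in which majorization is a monotone event. Sort $x$ as $x_{[1]}\ge\dots\ge x_{[n]}$, and set $x_{[n+1]}:=0$. The weighted spacings $w_j:=j(x_{[j]}-x_{[j+1]})$ define a linear bijection from the sorted simplex onto the simplex, so $w$ is uniform. Its partial sums $V_j:=w_1+\dots+w_j$, for $j<n$, are therefore distributed as the order statistics of $n-1$ independent uniforms. Summation by parts gives

$$\sum_{i\le k}x_{[i]}=\sum_{j=1}^nw_j\min\{1,k/j\}=\frac kn+k\sum_{j=k}^{n-1}\frac{V_j}{j(j+1)}.$$

Define $V_j'$ from $y$ in the same way, and let

$$B_j:=\frac{n(V_j-V_j')}{\sqrt2},\qquad L_k:=\sum_{j=k}^{n-1}\frac{B_j}{j(j+1)}.$$

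Then $y$ majorizes $x$ exactly when $L_k\le0$ for all $k<n$. Each of these events is decreasing in the uniforms underlying $V$ and increasing in those underlying $V'$, so Harris's inequality applies.

Let $m\to\infty$ with $m/n\to0$. Writing the order statistics as ratios of sums of exponentials, Donsker's theorem shows that $B_{\lceil mv\rceil}/\sqrt m$ and $B_{n-\lceil mv\rceil}/\sqrt m$ each converge in law to $W(v)$, locally uniformly. Similarly, $B_{\lceil nv\rceil}/\sqrt n$ converges to a Brownian bridge $W^\circ(v)$. Moreover, $\mathbf EB_j^2\le\min\{j,n-j\}$, so the terms with $j>Am$ contribute $\lesssim A^{-1/2}$ to $\sqrt m\,L_k$ in $L^1$. It follows that

$$\sqrt m\,L_{\lceil ms\rceil}\to\int_s^\infty\frac{W(v)}{v^2}\,dv,\qquad\frac{n^2}{m^{3/2}}L_{n-\lceil ms\rceil}\to I_{-1}(s),\qquad\sqrt n\,L_{\lceil ns\rceil}\to\int_s^1\frac{W^\circ(v)}{v^2}\,dv.$$

The convergence is in law and locally uniform, for $s\in(0,\infty)$ in the first two limits and $s\in(0,1)$ in the third. Since $vW(1/v)$ is a Brownian motion, the first limit has the law of $I_0(1/s)$.

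Fix $T$, and let $\pi_T(\xi):=\Pr(I_\xi<0\text{ on }[1,e^T])$. There are $M$ and $\gamma>0$ with the following property for $M\le m\le\gamma n$. The constraints with $k\in[m,me^T]$ hold with probability at least $\pi_T(0)/2$, and those with $n-k\in[m,me^T]$ hold with probability at least $\pi_T(-1)/2$. Each end requires $T^{-1}\ln n+O(1)$ such blocks.

By the third limit, the constraints with $\gamma n\le k\le(1-\gamma)n$ hold with probability bounded away from zero. Each of the at most $2M$ remaining constraints has probability $1/2$ by symmetry. Harris's inequality now gives

$$\liminf_n\frac{\ln q_n}{\ln n}\ge\frac1T\ln\frac{\pi_T(0)\,\pi_T(-1)}4.$$

As $T\to\infty$, the right side tends to $-\theta(0)-1/4$. □
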